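# A Short Proof of the Convergence Rate of High-Dimensional Sample Quantiles for φ-Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the concentration inequalities of Peng and Han for the sample quantiles of $L$ sequences whose φ-mixing coefficients have uniformly bounded sums. Their blocking argument is replaced by one linear recursion. For continuous marginals, with common local bounds on the densities (from below) and on their derivatives, we obtain their inequality with the same constant for all deviations $\delta_n\to0$, provided that $n\to\infty$ and $\log L=o(n)$. For discrete marginals whose distribution functions jump strictly across the quantile level, we obtain a stronger inequality, valid for every sample size.

**Keywords:** sample quantiles; φ-mixing sequence; Bernstein inequality; convergence rate

## 1. Introduction

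Consider $n$ observations $\mathbf X_k=(X_{1k},\dots,X_{Lk})$ whose dimension $L$ may far exceed $n$. The returns of $L$ assets over $n$ trading periods are a typical example. Such data are serially dependent and often heavy-tailed, so location and risk are commonly measured by quantiles. One then wants to know how fast the $L$ sample quantiles approach their population values.

Peng and Han [1] studied this question for φ-mixing sequences, requiring only summability of the mixing coefficients. In the notation of Section 2, their main theorem states that, for large $n$ and small $\log L/n$,

$$
\mathbf P\Big(\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|\ge \frac{\delta_n}{F'_q}\Big)\le 2(1+o(1))\exp\Big\{-\frac{n\delta_n^2}{b_q}(1+o(1))\Big\}\tag{1}
$$

for continuous marginals and $\delta_n\le O(\log L/n)$, and that

$$
\mathbf P\big(\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|\ge \varepsilon_n\big)\le 2\Big(1+\frac2M\Big)L\exp\big\{-Mc_q\sqrt{2n\log L}\,(1+o(1))\big\}\tag{2}
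$$

for discrete marginals, $M>1$, small $M\sqrt{\log L/n}$ and small $\varepsilon_n>0$. Their proof, the only one we know, cuts the sample into alternating blocks of a tuned length. It combines a variance estimate, Hölder's inequality and a block-by-block decoupling, whose error is controlled through Kronecker's lemma.

Several related inequalities are known for sums. Rio [2] obtained a Hoeffding-type bound under summable coefficients, in which the supremum norm takes the place of the standard deviation. Samson [3] obtained a Bernstein-type bound under the stronger condition $\sum_m\varphi^{1/2}(m)<\infty$. Wintenberger [4] obtained one by blocking and coupling, with a larger numerical constant than (1) allows. Dedecker et al. [5] proved a moderate deviation principle for a single stationary sequence by martingale approximation.

The proof given here rests on the fact that every function of an indicator is affine. For the exponential function, this turns the moment generating function into the mean of a product $\prod_k(1+tY_k)$. For the absolute value, it gives a closed linear recursion for that mean. The outcome is a Bernstein inequality with exactly the constant needed in (1). No blocks or decoupling errors occur, and no result on mixing sequences is quoted.

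The other ingredients are classical. Products of this form were used by Azuma [6] and McLeish [7]. Telescoping twice to bring out conditional expectations of future terms is the method of Rio [2, Chapter 2]. The inversion in Lemma 2 is standard (Serfling [8, Section 2.3.2]), and comparing the quantile error with the empirical distribution function along a grid goes back to Bahadur [9].

Section 2 states the theorem. Section 3 contains two lemmas, and Section 4 deduces the theorem and a corollary from them.

## 2. Main Results

For each $j$, let the variables $X_{jk}$, $k\ge1$, all have distribution function $F_j$. Put

$$
\varphi_j(m)=\sup|\mathbf P(B\mid A)-\mathbf P(B)|,
$$

where the supremum is over $k\ge1$, $A\in\sigma(X_{ji},\,i\le k)$ with $\mathbf P(A)>0$, and $B\in\sigma(X_{ji},\,i\ge k+m)$. Let $\varphi$ be a finite number such that

$$
\varphi_j:=\sum_{m\ge1}\varphi_j(m)\le\varphi,\qquad 1\le j\le L.\tag{3}
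$$

Stationarity is not required, and the dependence between different coordinates is arbitrary.

Fix $0<q<1$ and write $\hat F_{jn}(x)=n^{-1}\sum_{k=1}^nI(X_{jk}\le x)$. The vectors $\mathbf x(q)$ and $\hat{\mathbf x}_n(q)$ have coordinates

$$
x_j(q)=\inf\{x:F_j(x)\ge q\},\qquad \hat x_{jn}(q)=\inf\{x:\hat F_{jn}(x)\ge q\}.
$$

Errors are measured in the norm $\|\mathbf u\|=L^{-1}\sum_{j=1}^L|u_j|$.

**Assumption 1.** There are positive constants $F'_q$, $r_0$ and $H$ such that, for $1\le j\le L$, the function $F_j$ is continuous, $F_j'(x_j(q))\ge F'_q$, and $F_j''$ exists and satisfies $|F_j''|\le H$ on $[x_j(q)-r_0,\,x_j(q)+r_0]$.

**Assumption 2.** For $1\le j\le L$, the distribution $F_j$ is discrete and has consecutive values $y_j<z_j$ with $F_j(y_j)<q<F_j(z_j)$.

In these two cases we set, respectively,

$$
b_q=2(1+4\varphi)q(1-q),\qquad c_q=\min_{1\le j\le L}\min\{q-F_j(y_j),\,F_j(z_j)-q\}.
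$$

With $\varphi=\sup_j\varphi_j$ and $F'_q=\inf_jF_j'(x_j(q))$, these are the constants of [1].

**Theorem 1.** *Suppose that (3) holds.*

*(i) Under Assumption 1, for each $0<\epsilon<1/4$ there is $\eta>0$, depending only on $\epsilon,q,\varphi,F'_q,r_0,H$, such that*

$$
\mathbf P\Big(\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|\ge \frac{\delta_n}{F'_q}\Big)\le 2(1+\epsilon)\exp\Big\{-(1-4\epsilon)\frac{n\delta_n^2}{b_q}\Big\}\tag{4}
$$

*whenever $\delta_n>0$ and $\max\{1/n,\ \log L/n,\ \delta_n\}\le\eta$.*

*(ii) Under Assumption 2, for all $n$ and $L$,*

$$
\mathbf P\big(\hat{\mathbf x}_n(q)\ne\mathbf x(q)\big)\le 2L\exp\Big\{-\frac{nc_q^2}{3(1+\varphi)}\Big\}.\tag{5}
$$

*In particular, if $M>0$ and $M\sqrt{2\log L/n}\le c_q/(3(1+\varphi))$, then for every $\varepsilon_n>0$,*

$$
\mathbf P\big(\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|\ge\varepsilon_n\big)\le 2L\exp\big\{-Mc_q\sqrt{2n\log L}\big\}.\tag{6}
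$$

Since $\epsilon$ is arbitrary, (4) gives (1) for every sequence $\delta_n\to0$. Inequality (6) gives (2).

For each $L$, the hypotheses of [1] supply constants $\varphi$, $r_0$ and $H$ as above. When $L$ grows, we understand these constants to be held fixed. This uniformity is left implicit in [1] for $r_0,H$ in (1) and for $\varphi$ in (2). Remark 2 shows that both inequalities can fail without it.

## 3. Preliminary Lemmas

Both lemmas concern one coordinate satisfying (3), so the index $j$ is dropped. Put $\gamma=2+\varphi$.

**Lemma 1.** *Let $A$ be a Borel set, and put*

$$
p=\mathbf P(X_1\in A),\qquad v=(1+4\varphi)p(1-p),\qquad S=\sum_{k=1}^n\big(I(X_k\in A)-p\big).
$$

*Then, for $0\le\theta<1/\gamma$, $u>0$ and either choice of sign,*

$$
\mathbf Ee^{\pm\theta S}\le\exp\Big\{\frac{nv\theta^2}{2(1-\gamma\theta)}\Big\},\tag{7}
$$

$$
\mathbf P(\pm S\ge nu)\le\exp\Big\{-\frac{nu^2}{2(v+\gamma u)}\Big\}.\tag{8}
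$$

**Proof.** We may assume $0<p<1$. Replacing $A$ by its complement changes the sign of $S$, so it suffices to treat the plus sign. Let $Y_k=I(X_k\in A)-p$ and $\sigma^2=p(1-p)$. Checking the two values of $Y_k$ shows that

$$
e^{\theta Y_k}=\mu(1+tY_k),\qquad |Y_k|=2\sigma^2+(1-2p)Y_k,\tag{9}
$$

where $\mu=\mathbf Ee^{\theta Y_1}$ and $t=(e^\theta-1)/(1+p(e^\theta-1))$. The exponential series, with $\mathbf EY_1=0$ and $|Y_1|\le1$, gives

$$
\mu\le1+\frac{\sigma^2\theta^2}{2(1-\theta)},\qquad 0\le t\le\frac{\theta}{1-\theta}.\tag{10}
$$

In particular, $\varphi t<1$.

Let $Z_0=1$ and $Z_m=\prod_{k=1}^m(1+tY_k)$, which is positive by (9). Telescoping twice,

$$
Z_m-1=t\sum_{k=1}^mZ_{k-1}Y_k=t\sum_{k=1}^mY_k+t^2\sum_{1\le i<k\le m}Z_{i-1}Y_iY_k.\tag{11}
$$

The definition of the mixing coefficients gives $|\mathbf E(Y_k\mid X_1,\dots,X_i)|\le\varphi(k-i)$ almost surely for $i<k$. Take expectations in (11), and then use (9) and the first equality in (11):

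$$
\mathbf EZ_m-1\le\varphi t^2\sum_{i=1}^m\mathbf E\big(Z_{i-1}|Y_i|\big)
=2\varphi\sigma^2t^2\sum_{i=0}^{m-1}\mathbf EZ_i+\varphi t(1-2p)(\mathbf EZ_m-1).
$$

Since $1-\varphi t(1-2p)\ge1-\varphi t>0$, it follows that

$$
\mathbf EZ_m\le1+\rho\sum_{i=0}^{m-1}\mathbf EZ_i,\qquad \rho=\frac{2\varphi\sigma^2t^2}{1-\varphi t}.
$$

By induction, $\mathbf EZ_m\le(1+\rho)^m$. Hence $\mathbf Ee^{\theta S}=\mu^n\mathbf EZ_n\le e^{n(\mu-1+\rho)}$, and by (10),

$$
\mu-1+\rho\le\frac{\sigma^2\theta^2}{2(1-\theta)}+\frac{2\varphi\sigma^2\theta^2}{(1-\theta)(1-\theta-\varphi\theta)}\le\frac{v\theta^2}{2(1-\gamma\theta)}.
$$

This proves (7). Markov's inequality with $\theta=u/(v+\gamma u)$ gives (8). $\square$

**Lemma 2.** *If $c>0$, $F(y)\le q-c$ and $F(z)\ge q+c$, then*

$$
\mathbf P\big(\hat x_n(q)\notin(y,z]\big)\le2\exp\Big\{-\frac{nc^2}{3(1+\varphi)}\Big\}.
$$

**Proof.** If $\hat x_n(q)\le y$, then $\hat F_n(y)\ge q\ge F(y)+c$. If $\hat x_n(q)>z$, then $\hat F_n(z)<q\le F(z)-c$. Apply (8) with $u=c$ to $(-\infty,y]$ and $(-\infty,z]$. Since $p(1-p)\le1/4$ and $c\le1/2$, in both cases $2(v+\gamma c)\le3(1+\varphi)$. $\square$

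## 4. Proofs of Main Results

**Proof of Theorem 1.** (i) Write $f=F'_q$, $\lambda=1-\epsilon$ and $r=\min\{r_0,\epsilon f/H\}$. Then $F_j(x_j(q))=q$, and $F_j'\ge\lambda f$ within distance $r$ of $x_j(q)$. Lemma 2 with $c=\lambda fr$ gives

$$
\mathbf P\Big(\max_{j\le L}|\hat x_{jn}(q)-x_j(q)|>r\Big)\le2Le^{-\kappa n},\qquad\kappa=\frac{(\lambda fr)^2}{3(1+\varphi)}.\tag{12}
$$

It remains to control the truncated errors $D_j=\min\{|\hat x_{jn}(q)-x_j(q)|,\,r\}$. We bound the exponential moment of one of them, dropping the index $j$.

For an integer $k$ with $|k|\le nfr$, let $N_k$ count the observations strictly between $x(q)$ and $x(q)+k/(nf)$. This interval has probability $p\ge\lambda|k|/n$. For $k\neq0$, inequality (8) with $u=\epsilon p$ gives

$$
\mathbf P(N_k<\lambda^2|k|)\le\mathbf P(N_k\le\lambda np)\le e^{-a|k|},\qquad a=\frac{\lambda\epsilon^2}{6+10\varphi}.\tag{13}
$$

Let $S=n(\hat F_n(x(q))-q)$. Since $\hat F_n(\hat x_n(q)-)\le q\le\hat F_n(\hat x_n(q))$, at most $|S|$ observations lie strictly between $x(q)$ and $\hat x_n(q)$. Let $K$ be $\lfloor nfD\rfloor$ multiplied by the sign of $\hat x_n(q)-x(q)$. Then $N_K\le|S|$, so either $\lambda^2|K|\le|S|$ or $N_K<\lambda^2|K|$. In both cases, for $\theta>0$,

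$$
e^{\theta\lambda^2|K|}\le e^{\theta|S|}+\sum_{|k|\le nfr}(e^{\theta|k|}-1)\,I(N_k<\lambda^2|k|).
$$

Now use $nfD\le|K|+1$, inequality (13), and (7) with $v=b_q/2$. For $0<\theta<\min\{a,1/\gamma\}$ we obtain

$$
\mathbf Ee^{\theta\lambda^2nfD}\le g(\theta)\exp\Big\{\frac{nb_q\theta^2}{4(1-\gamma\theta)}\Big\},\qquad
g(\theta)=e^\theta\Big(2+\sum_{k\in\mathbb Z}(e^{\theta|k|}-1)e^{-a|k|}\Big).\tag{14}
$$

The function $g$ does not depend on $j$, $n$ or $L$, and $g(\theta)\to2$ as $\theta\to0$.

By convexity of the exponential, (14) also holds with $D$ replaced by $L^{-1}\sum_jD_j$. Outside the event in (12), this average equals $\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|$. For small $\delta_n$, Markov's inequality with $\theta=2\delta_n/b_q$ therefore bounds the left side of (4) by

$$
g(\theta)\exp\Big\{-\frac{n\delta_n^2}{b_q}\Big(2\lambda^2-\frac1{1-\gamma\theta}\Big)\Big\}+2Le^{-\kappa n}.
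$$

Note that $2\lambda^2-1>1-4\epsilon$. We can thus choose $\eta$ so small that

$$
g(\theta)\le2+\epsilon,\qquad 2\lambda^2-\frac1{1-\gamma\theta}\ge1-4\epsilon,\qquad\frac{\log(2L/\epsilon)}n+\frac{\delta_n^2}{b_q}\le\kappa .
$$

The last condition says that $2Le^{-\kappa n}\le\epsilon e^{-n\delta_n^2/b_q}$, and (4) follows.

(ii) Here $x_j(q)=z_j$, and $z_j$ is the only possible value in $(y_j,z_j]$. A sample quantile is one of the observations, so Lemma 2 with $c=c_q$, summed over $j$, gives (5). The condition on $M$ implies $nc_q^2/(3(1+\varphi))\ge Mc_q\sqrt{2n\log L}$, which gives (6). $\square$

**Remark 1.** The blocking argument in [1] is directed at the one-coordinate version of (1), which is inequality (6) of that paper. That version follows at once from our (8), applied to the two half-lines ending at $x_j(q)\pm\delta_n/F_j'(x_j(q))$, whose probabilities are $q\pm\delta_n(1+o(1))$.

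The passage to the vector in [1] is a union bound. It produces a factor $L$ that does not appear in (1), and this factor can be absorbed into the exponent only when $\log L=o(n\delta_n^2)$. The sole purpose of (12)–(14) is to prove (1) as stated, without that factor.

**Remark 2.** Uniformity in $j$ cannot simply be dropped. Take $q=1/2$ and let the $L$ sequences be independent of each other.

For (1), let the $j$-th sequence be i.i.d. with a smooth even density that equals $1$ at the origin and gives mass at most $1/j$ to $[-1,1]$. Then $\mathbf x(q)=0$, $F'_q=1$ and $b_q=1/2$, and each $F_j''$ is locally bounded. For $j\ge4n$ we have $\mathbf P(|\hat x_{jn}(q)|\ge1)\ge3/4$. Take $L=\lceil\exp(n^{3/4})\rceil$ and $\delta_n=n^{-1/4}$.

For (2), let $X_{jk}$ be uniform on $\{-1,0,1\}$, with $X_{j1}=\dots=X_{jj}$ and all later terms drawn independently. Then $\mathbf x(q)=0$, $c_q=1/6$ and $\varphi_j\le j$. For $j\ge n$ we have $\mathbf P(|\hat x_{jn}(q)|=1)=2/3$. Take $L=n^2$ and fix $M$.

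In both examples, Chebyshev's inequality gives $\mathbf P(\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|\ge1/2)\to1$, while the corresponding bound tends to $0$.

Part (i) also yields a confidence bound.

**Corollary 1.** *Suppose that (3) and Assumption 1 hold, and fix $c>\sqrt{b_q}$. If $T\ge2$ and both $\log L/n$ and $\log T/n$ are small enough, then with probability at least $1-2/T$,*

$$
\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|<\frac c{F'_q}\sqrt{\frac{\log T}n}.
$$

**Proof.** Choose $\epsilon$ so small that $s=(1-4\epsilon)c^2/b_q$ satisfies $2^{s-1}\ge1+\epsilon$. For $\delta_n=c\sqrt{\log T/n}$, the right side of (4) is $2(1+\epsilon)T^{-s}\le2/T$. $\square$

The choice $T=L$ recovers Corollary 1 of [1], where $c>\sqrt{2b_q}$ was required.

## 5. Discussion

Dependence enters the proof at a single point, when expectations are taken in (11). Only the coefficients between the past and one future observation are used there, so Theorem 1 remains true when (3) is imposed on these smaller coefficients.

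Taking $T$ fixed in Corollary 1 shows that, under (3) and Assumption 1 with fixed constants, the average error is of order at most $n^{-1/2}$ in probability whenever $\log L=o(n)$. This holds whatever the dependence between the coordinates.

The recursion in Lemma 1 closes because the summands take two values. That suffices for quantiles, and we make no corresponding claim for general bounded summands.
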